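# Approximate Gradient Coding with Fresh Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate gradient codes store each data block on $d$ of $m$ machines, so that a server can estimate the gradient when a $p$ fraction of the machines straggle. The best error is $p^d$ for random stragglers, but only of order $p/d$ for adversarial ones. We show that this exponential gap is caused by keeping the encoding coefficients fixed. We construct a code with a fixed data assignment whose coefficients are redrawn in every round. Each machine still sends one linear combination of its gradients. For all gradients, the expected error is $p^{d-O(\sqrt d)}$, even if the adversary chooses the stragglers after seeing the coefficients and the messages. More generally, with $s$ stragglers, $b$ Byzantine machines and messages compressed by a factor $r$, the optimal error of a linear code is
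$$\left(\frac{s+2b+r}{m}\right)^{d},$$
up to factors subexponential in $d$, whenever $4d^2\le s+2b+r\le m$. In high dimension our upper and lower bounds differ by a factor $O(d^3)$. Gradient descent with our code converges to a noise floor that is exponentially small in $d$.

## 1. Introduction

Suppose that we want to minimize $f=\frac1N\sum_{i=1}^N f_i$, where $f_i$ is the loss on the $i$th of $N$ data blocks. The blocks are stored on $m$ machines. The *replication factor* $d$ is the average number of machines that hold a block. In each round a server broadcasts a point $\theta$, and each machine returns a message computed from the gradients $g_i=\nabla f_i(\theta)$ of its blocks. The server then forms an estimate $\hat g$ of $\bar g=\frac1N\sum_i g_i$.

In gradient coding [23], machine $j$ returns $\sum_iA_{ij}g_i$, where $A\in\mathbb R^{N\times m}$ is a fixed sparse matrix. Up to $s=pm$ machines straggle, and the server combines the other messages with weights $w$. This gives $\hat g=\frac1N\sum_i\alpha_ig_i$ with $\alpha=Aw$. Approximate gradient codes are designed to make the *decoding error* $\frac1N|\alpha-\mathbb 1|^2$ small.

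Glasgow and Wootters [9] asked for codes that work well against both random and adversarial stragglers. Their closing question sets the targets at $p^{d-o(d)}$ for random stragglers and order $1/d$ for adversarial ones. No fixed matrix can beat the second target (Proposition 5.3).

However, the decoding error is the error on the worst gradients *for the given matrix*. Only the support of $A$ is expensive to change. Its nonzero entries can be redrawn in every round by broadcasting a seed along with $\theta$. The gradients are then fixed before the coefficients are drawn. We formalize this, and also allow short messages and Byzantine machines.

**Definition 1.1 (Randomized gradient code).** A code for gradients in $\mathbb R^k$ consists of a fixed assignment of blocks to machines, together with a distribution over encoders and decoders. It is *linear with compression $r=k/q$* if each machine sends a vector in $\mathbb R^q$ that is a linear function of the gradients it holds. The decoder may be arbitrary.

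Longer gradients can be encoded $k$ coordinates at a time. In particular, a linear code with $k=q=1$ is a random matrix $A$ of the usual kind. We call such a code *scalar*.

**Definition 1.2 (Gradient error).** For $G=(g_1,\dots,g_N)$, let $\|G\|^2=\frac1N\sum_i|g_i|^2$. An *attack* erases the messages of a set $S$ of at most $s$ machines, and replaces the messages of a set $F$ of at most $b$ other machines. The server sees $S$ but not $F$. The gradient error of a code is
$$\mathcal E=\sup_{\|G\|\le1}\ \mathbb E\Big[\sup_{\text{attacks}}|\hat g-\bar g|^2\Big].$$

The supremum over attacks is inside the expectation, so nothing is hidden from the adversary. For a fixed matrix with linear decoding and $b=0$, Cauchy–Schwarz shows that $\mathcal E$ is exactly the adversarial decoding error.

**Question 1.** What is the smallest gradient error achievable in one round with replication factor $d$?

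### A. Contributions

Throughout, let
$$\rho=\frac{s+2b+r}{m},\qquad \Lambda=\ln(e/\rho).$$
Our main bounds assume $4d^2\le\rho m\le m$.

1. **An answer to Question 1 for linear codes.** Theorem 4.1 and Corollary 5.2 show that the optimal error $\mathcal E^*$, over all assignments and all numbers of blocks, satisfies
$$\frac{\rho^d}{16d}\ \le\ \mathcal E^*\ \le\ 1000\,d^2e^{4\sqrt{d\Lambda/q}}\,\rho^d .$$
For $q\ge d\Lambda$, the two sides differ by a factor $O(d^3)$.

2. **Adversarial stragglers have the same error exponent as random ones.** For fixed $p$ and $b=0$, our scalar code has error $p^{d-O(\sqrt d)}$. It uses linear decoding, one round, and no memory.

3. **Compression far beyond the replication factor.** Take $s=m/8$, $b=m/16$ and $r=m/4$. All the machines together then send only four gradients' worth of numbers, and the error is $2^{-d+O(\sqrt d)}$. Exact recovery would need $d\ge m/2$.

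4. **Convergence to an exponentially small floor.** Proposition 6.1 proves this for smooth nonconvex objectives and for strongly convex ones. In contrast, Proposition 6.3 shows that a fixed code with optimal decoding can stall at error $\Omega(p/d)$, even if the data is shuffled first.

5. **Bounded precision.** It is enough to send numbers with $O(d\Lambda)$ significant bits (Proposition 7.1). We also prove a lower bound for arbitrary nonlinear encoders with a bit budget.

These results have three limitations. The optimal code uses $N=\binom md$ blocks; Proposition 7.3 trades accuracy for fewer blocks. For $b>0$ the optimal decoder is an exhaustive search; Proposition 7.2 gives a fast decoder with a larger base in place of $\rho$. Finally, ours is a worst-case guarantee, and existing codes can be more accurate on benign gradients.

### B. Related Work

| Coding scheme | Coefficients | Setting | Worst-case error |
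|---|---|---|---|
| Exact codes [5, 12, 23, 24] | Fixed | $s,b,r$ | $0$, needs $d\ge s+2b+r$ |
| Fractional repetition [4, 23] | Fixed | $s$ | about $p$ |
| Graph codes [9] | Fixed | $s$ | $\frac{(1+o(1))p}{2(1-p)}$ |
| Expander codes [20] | Fixed | $s$ | $\frac{4p}{d(1-p)}$ |
| Theorem 4.1, scalar case | Fresh | $s$ | $p^{d-O(\sqrt d)}$ |
| Theorem 4.1 | Fresh | $s,b,r$ | $\rho^{d-O(\sqrt d)}$ |

*Table 1. Upper bounds on the gradient error against an adversary who knows the code.*

Gradient coding was introduced in [23]. It was extended to Byzantine machines in [5] and to short messages in [24]. The combined threshold $d\ge s+2b+r$ for exact linear recovery is due to [12]. Our result describes the error far below this threshold.

Approximate codes have been built from expanders [9, 20], sparse random graphs [4] and block designs [14]. Jiang, Zhang and Wang [13] recently gave random real-valued codes that are comparable to block designs. These works all bound the decoding error, so their adversarial guarantees cannot decay faster than $1/d$.

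The closest work to ours is that of Munim and Ramamoorthy [19]. They combine compression with approximate recovery, and use random coefficients to obtain unbiased estimates under random stragglers. Their error bounds are for a matrix version of the decoding error. Li et al. [16] combine replication and compression with robust aggregation rules. Hofmeister et al. [11] handle Byzantine machines through interaction and gradient computations at the server. Without replication or faults, compression alone is the problem of distributed mean estimation [22], where coordinate sampling has error of order $r/m$.

Several of our ingredients are known in other settings. Storing one block on every $d$-set of machines is standard in coded MapReduce [17] and replicated secret sharing. Our encoder can be viewed as an approximate form of the local share conversion of [7]. Averaged products of independent rank-one matrices appear in higher-order influence functions [21], and in the estimators of [1, 15]. The decoder is a form of error correction over the reals [3]. What is new is the use of these products to let the machines jointly simulate a dense code, and the resulting optimal trade-off.

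### C. Organization

Section 2 describes the code, and Section 3 characterizes what the server receives. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats convergence. Section 7 treats precision, decoding time and the number of blocks. Section 8 lists open questions.

### D. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. We write $\sigma_{\min}(M)=\min_{|z|=1}|Mz|$. We abbreviate $U\cup\{j\}$ to $U\cup j$, and $U\setminus\{j\}$ to $U\setminus j$.

## 2. Our Construction

**Assignment.** There is one block for every $d$-set $T\subseteq[m]$, and it is stored on the machines in $T$. Each machine therefore holds a $d/m$ fraction of the data. Let $g_T$ be the gradient of block $T$. For $|U|\le d$, let $g_U$ be the average of $g_T$ over all $T\supseteq U$. Then $g_\emptyset=\bar g$, and machine $j$ can compute $g_U$ whenever $j\in U$.

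**Parameters.** Set $a=s+2b$ and $n=k+qa=q\rho m$. Define
$$\delta=\frac1d+2\sqrt{\frac{\Lambda}{qd}},\qquad \Delta=\lceil\delta n\rceil,\qquad D=n+\Delta-1,\qquad \tau=\frac{\Delta}{e\sqrt D}\,e^{-2\rho m\Lambda/\Delta}.$$
Note that $D\le(1+\delta)n$.

**Coefficients.** In each round, draw public matrices $B\in\mathbb R^{D\times k}$ and $V_1,\dots,V_m\in\mathbb R^{D\times q}$ with independent $\mathcal N(0,1)$ entries. Define
$$X_j=I-\tfrac1qV_jV_j^\top,\qquad R_\emptyset=B,\qquad R_U=\frac1{|U|}\sum_{j\in U}X_jR_{U\setminus j}.\tag{1}$$
Thus $R_U$ is the average of $X_{j_t}\cdots X_{j_1}B$ over all orderings $(j_1,\dots,j_t)$ of $U$.

**Encoding.** Machine $j$ sends
$$y_j=\frac1{qm}V_j^\top\sum_{t=0}^{d-1}\binom{m-1}{t}^{-1}\sum_{\substack{U\not\ni j\\|U|=t}}R_U\,g_{U\cup j}\ \in\mathbb R^q.\tag{2}$$
This is a linear function of the gradients held by machine $j$.

**Decoding.** For $J\subseteq[m]$, let $M_J$ be the matrix formed by placing $B$ and the matrices $V_j$, $j\in J$, side by side. The server receives messages $\tilde y_j$ for $j\notin S$, and proceeds as follows.

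1. If $\sigma_{\min}(M_J)<\tau$ for some $J\supseteq S$ with $|J\setminus S|\le2b$, it *aborts* and outputs $0$.
2. It computes $u=\sum_{j\notin S}V_j\tilde y_j$.
3. It minimizes $|u-M_{S\cup F'}z|$ over sets $F'$ of size at most $b$ and vectors $z$. It outputs the first $k$ coordinates of $z$.

When $b=0$, step 3 is a single least-squares problem, and the output is linear in the messages.

The idea is that block $T$ should contribute $Bg_T/N$ to the sum $u$, while machine $j$ can contribute only along the columns of $V_j$. Imagine that the $d$ holders of the block take turns. Each applies $V_jV_j^\top/q$, an unbiased estimate of the identity, to whatever is still missing. This needs no communication, because they all know $g_T$ and the seed. Averaged over the order of the turns, the part still missing at the end is $R_Tg_T/N$.

Each of these remainders is large. However, it is a product of $d$ independent mean-zero factors, so the remainders of different blocks are uncorrelated. We will see that their sum is small.

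## 3. Characterization of the Residual

In this section we compute the sum of all the honest contributions. For $0\le t\le d$, let
$$\Phi_t=\binom mt^{-1}\sum_{|U|=t}R_Ug_U.$$
We call $\Phi_d=\frac1N\sum_TR_Tg_T$ the *residual*.

**Lemma 3.1.** For all gradients and all coefficients, $\sum_{j=1}^mV_jy_j=B\bar g-\Phi_d$.

*Proof.* The number of pairs $(U,j)$ with $|U|=t$ and $j\notin U$ is $m\binom{m-1}t$. By (2),
$$\sum_jV_jy_j=\sum_{t=0}^{d-1}\ \operatorname*{avg}_{|U|=t,\ j\notin U}\ (I-X_j)R_U\,g_{U\cup j}.$$
For fixed $U$, the average of $g_{U\cup j}$ over $j\notin U$ is $g_U$, since it gives the same weight to every $T\supseteq U$. So the average of $R_Ug_{U\cup j}$ over all pairs is $\Phi_t$.

For fixed $W=U\cup j$, the average of $X_jR_{W\setminus j}$ over $j\in W$ is $R_W$, by (1). So the average of $X_jR_Ug_{U\cup j}$ over all pairs is $\Phi_{t+1}$. The sum telescopes to $\Phi_0-\Phi_d$, and $\Phi_0=B\bar g$. ∎

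The residual does not depend on the attack. The next lemma shows that it controls the error of all attacks at once.

**Lemma 3.2.** For every attack on which the server does not abort, $|\hat g-\bar g|\le2|\Phi_d|/\tau$.

*Proof.* Put $\tilde y_j=0$ for $j\in S$. By Lemma 3.1,
$$u=B\bar g+\sum_{j\in S\cup F}V_j(\tilde y_j-y_j)-\Phi_d=M_{S\cup F}z^*-\Phi_d,\tag{3}$$
where the first $k$ coordinates of $z^*$ are $\bar g$. The minimizer $(F',z)$ therefore satisfies $|u-M_{S\cup F'}z|\le|\Phi_d|$.

Let $J=S\cup F\cup F'$, and pad $z$ and $z^*$ with zeros. Since the server did not abort,
$$\tau|z-z^*|\le|M_J(z-z^*)|\le2|\Phi_d|.\qquad∎$$

## 4. The Gradient Error under Adversarial Machines

In this section we prove our main result.

**Theorem 4.1.** Suppose that $4d^2\le\rho m\le m$. For every $G$, the code of Section 2 satisfies
$$\mathbb E\Big[\sup_{\text{attacks}}|\hat g-\bar g|^2\Big]\le\epsilon\,\|G\|^2,\qquad\text{where}\quad \epsilon=1000\,d^2e^{4\sqrt{d\Lambda/q}}\rho^d.$$

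The theorem follows from the next two lemmas. We state them, deduce the theorem, and then prove the first. The second is a known bound.

**Lemma 4.2.** If $U\ne W$, then $\mathbb E[R_U^\top R_W]=0$. If $|U|=t$ and $g\in\mathbb R^k$, then
$$\mathbb E|R_Ug|^2\le D\,|g|^2\prod_{i=1}^t\frac{D+2i-1}{q\,i}.$$

**Lemma 4.3** ([6]; see [10, Proposition A.3]). Let $M$ be a $D\times n$ standard Gaussian matrix with $D\ge n\ge2$, and let $\Delta=D-n+1$. For every $x>0$,
$$\Pr[\sigma_{\min}(M)\le x]\le\big(e\sqrt D\,x/\Delta\big)^{\Delta}.$$

*Proof (Theorem 4.1).* Let $\mathcal B$ be the event that $\sigma_{\min}(M_J)<\tau$ for some $J$ of size $a$. Adding columns cannot increase $\sigma_{\min}$, so the server can abort only on $\mathcal B$. By Lemma 3.2,
$$\sup_{\text{attacks}}|\hat g-\bar g|^2\le4\tau^{-2}|\Phi_d|^2+\mathbb 1_{\mathcal B}\,|\bar g|^2.\tag{4}$$

We first bound $\Pr[\mathcal B]$. By Lemma 4.3, each $J$ fails with probability at most $e^{-2\rho m\Lambda}$. The number of sets $J$ is $\binom ma\le(1+\rho)^m\rho^{-a}\le e^{\rho m\Lambda}$. Hence
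$$\Pr[\mathcal B]\le e^{-\rho m\Lambda}\le\rho^d.\tag{5}$$

Next we bound the residual. By Lemma 4.2 and $N=\binom md$,
$$\mathbb E|\Phi_d|^2=\frac1{N^2}\sum_T\mathbb E|R_Tg_T|^2\le D\,\|G\|^2\prod_{i=1}^d\frac{D+2i-1}{q(m-i+1)}.\tag{6}$$
By the AM–GM inequality, $\prod_i(D+2i-1)\le(D+d)^d$. Also $\prod_i(m-i+1)\ge m^d(1-\frac{d^2}{2m})\ge m^d/2$. Since $D\le(1+\delta)n$ and $d^2/n\le1/4$, the product in (6) is at most
$$2\rho^d\Big(1+\delta+\frac dn\Big)^d\le2e^{\delta d+1/4}\rho^d\le7e^{2\sqrt{d\Lambda/q}}\rho^d.\tag{7}$$

Finally, $D/\Delta\le1+1/\delta\le2d$, and $\rho m/\Delta\le1/(q\delta)$. Therefore
$$\frac D{\tau^2}=\Big(\frac{eD}{\Delta}\Big)^2e^{4\rho m\Lambda/\Delta}\le4e^2d^2e^{2\sqrt{d\Lambda/q}}.\tag{8}$$
Substitute (5)–(8) into (4), and use $|\bar g|\le\|G\|$. The theorem follows because $112e^2+1<1000$. ∎

*Proof (Lemma 4.2).* The matrices $X_j$ are independent and have mean zero. The matrix $R_U$ is linear in each $X_j$ with $j\in U$, and does not depend on the others. If $U\ne W$, some $j$ lies in exactly one of the two sets. Taking the expectation over $X_j$ proves the first claim.

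For the second claim, let $v_t=\mathbb E|R_Ug|^2$, which depends on $U$ only through $t=|U|$. We have $v_0=D|g|^2$. By (1),
$$t^2v_t=\sum_{i,j\in U}\mathbb E\big\langle X_iR_{U\setminus i}\,g,\ X_jR_{U\setminus j}\,g\big\rangle.\tag{9}$$
The Gaussian fourth moment formula gives
$$\mathbb E\big[(X_j)_{\lambda\mu}(X_j)_{\lambda'\mu'}\big]=\tfrac1q\big(\mathbb 1_{\lambda=\lambda',\,\mu=\mu'}+\mathbb 1_{\lambda=\mu',\,\mu=\lambda'}\big).\tag{10}$$
In particular $\mathbb EX_j^2=\frac{D+1}qI$. So each of the $t$ terms of (9) with $i=j$ equals $\frac{D+1}qv_{t-1}$.

Now fix $i\ne j$, and condition on $B$ and on the $X_l$ with $l\ne i,j$. The definition (1) treats the elements of a set symmetrically. Hence there is a single linear map $\Psi$ on symmetric matrices such that
$$R_{U\setminus i}\,g=\Psi(X_j),\qquad R_{U\setminus j}\,g=\Psi(X_i).$$
Write $\Psi(X)_\nu=\sum_{\lambda,\mu}K_{\nu\lambda\mu}X_{\lambda\mu}$, with $K$ symmetric in its last two indices. By (10),
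$$\mathbb E\big[(X_i)_{\lambda\mu}\Psi(X_i)_\nu\big]=\tfrac2qK_{\nu\lambda\mu},\qquad \mathbb E|\Psi(X_i)|^2=\tfrac2q\sum_{\lambda,\mu,\nu}K_{\nu\lambda\mu}^2.$$
Using the independence of $X_i$ and $X_j$, and then Cauchy–Schwarz,
$$\begin{aligned}
\mathbb E\langle X_i\Psi(X_j),X_j\Psi(X_i)\rangle
&=\sum_{\lambda,\mu,\nu}\mathbb E\big[(X_i)_{\lambda\mu}\Psi(X_i)_\nu\big]\;\mathbb E\big[(X_j)_{\lambda\nu}\Psi(X_j)_\mu\big]\\
&=\frac4{q^2}\sum_{\lambda,\mu,\nu}K_{\nu\lambda\mu}K_{\mu\lambda\nu}\ \le\ \frac2q\,\mathbb E|\Psi(X_i)|^2.
\end{aligned}$$
After removing the conditioning, each of the $t(t-1)$ terms of (9) with $i\ne j$ is at most $\frac2qv_{t-1}$. Thus $v_t\le\frac{D+2t-1}{qt}v_{t-1}$, and the claim follows by induction. ∎

**Remark 4.4.** Averaging over the orderings in (1) is what produces the factor $1/d!$ in Lemma 4.2. With a single ordering, the same calculation gives only about $d!\,\rho^d$.

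## 5. Lower Bounds

In this section we show that Theorem 4.1 is nearly optimal, and that it needs its randomness. The first bound is a cut-set argument, which holds for every assignment and every decoder.

**Theorem 5.1.** Consider a randomized gradient code with replication factor at most an integer $d\le m$. Let $a=s+2b$, let $h$ be an integer with $0\le h\le m-a$, and let $\psi=\binom{a+h}d\big/\binom md$.

1. If the code is linear with compression $r$, then $\mathcal E\ge\frac12(1-h/r)\,\psi$.
2. If each machine sends $\beta$ bits, computed in any way, then $\mathcal E\ge\frac16\,2^{-2h\beta/k}\,\psi$.

*Proof.* We may assume $\psi>0$. For a uniformly random set $Q$ of $a+h$ machines, let $\psi(t)=\Pr[[t]\subseteq Q]$, so that $\psi=\psi(d)$. This sequence is nonincreasing. It is also convex, since
$$\psi(t)-2\psi(t+1)+\psi(t+2)=\Pr\big[[t]\subseteq Q,\ t+1\notin Q,\ t+2\notin Q\big]\ge0.$$
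By Jensen's inequality, there is a set $Q$ such that a fraction $\phi\ge\psi$ of the blocks are stored only inside $Q$. Partition this set as $S\cup F_1\cup F_2\cup H$, with parts of sizes $s,b,b,h$.

For $x\in\mathbb R^k$ with $|x|\le1$, let $G(x)$ give these blocks the gradient $x/\sqrt\phi$, and all other blocks the gradient $0$. Then $\|G(x)\|\le1$ and $\bar g=\sqrt\phi\,x$. The messages from outside $Q$ do not depend on $x$.

Fix the randomness of the code. Draw $x$ from a distribution to be chosen below, and let $Y$ be the messages of $H$ on input $G(x)$. Let $x'$ be a conditionally independent copy of $x$ given $Y$. Consider two attacks in which $S$ straggles:

- On input $G(x)$, the machines in $F_1$ send their messages for $G(x')$.
- On input $G(x')$, the machines in $F_2$ send their messages for $G(x)$.

The server sees the same messages in both cases. So the two squared errors sum to at least $\frac\phi2|x-x'|^2$. Taking expectations, including over the code, gives
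$$\mathcal E\ge\frac\phi4\,\mathbb E|x-x'|^2=\frac\phi2\,\mathbb E\big|x-\mathbb E[x\mid Y]\big|^2.$$

For part 1, take $x$ uniform on the unit sphere. By reflection symmetry, $x-\mathbb E[x\mid Y]$ is the projection of $x$ onto the kernel of the linear map $x\mapsto Y$. This kernel has dimension at least $k-hq$, so the last expectation is at least $1-h/r$.

For part 2, take $x$ uniform in the unit ball, and let $t_0=2^{-h\beta/k}$. The vector $\mathbb E[x\mid Y]$ takes at most $2^{h\beta}$ values. By comparing volumes, it is within distance $t$ of $x$ with probability at most $(t/t_0)^k$. The last expectation is therefore at least
$$\int_0^{t_0}2t\big(1-(t/t_0)^k\big)\,dt=\frac k{k+2}\,t_0^2\ge\frac{t_0^2}3.\qquad∎$$

**Corollary 5.2.** Suppose that $4d^2\le\rho m\le m$. Every linear code with compression $r$ and replication factor at most $d$ has $\mathcal E\ge\rho^d/(16d)$. If instead each machine sends $k/r$ arbitrary bits, then $\mathcal E\ge\rho^d/96$.

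*Proof.* Take $h=\lfloor r(1-\frac1{2d})\rfloor$, so that $1-h/r\ge\frac1{2d}$ and $2^{-2h/r}\ge\frac14$. By Bernoulli's inequality,
$$\psi\ge\Big(\frac{a+h-d+1}m\Big)^d\ge\rho^d\Big(1-\frac1{2d}-\frac d{\rho m}\Big)^d\ge\frac{\rho^d}4.\qquad∎$$

For comparison, we check that a fixed matrix cannot escape the $1/d$ rate by using many blocks.

**Proposition 5.3.** Let $A\in\mathbb R^{N\times m}$ have at most $d$ nonzero entries in each row, and let $d\le s=pm\le m$. There are a set $S$ of at most $s$ machines and a vector $x\in\mathbb R^N$, orthogonal to all columns of $A$ outside $S$, such that
$$\frac1N|x|^2=1,\qquad \bar x:=\frac1N\sum_ix_i\ge\sqrt{\frac p{4d}}.$$

The server cannot distinguish the gradients $x$ from $-x$, so the gradient error is at least $p/(4d)$.

*Proof.* Let $t=\lfloor s/d\rfloor$, and let $P$ be the orthogonal projection onto the span of $\mathbb 1$ and the columns of $A$. Draw $t$ blocks independently and uniformly, and let $\xi$ be the sum of their standard basis vectors. Then
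$$\mathbb E|P\xi|^2=\frac{t\operatorname{Tr}P+t(t-1)}N\le\frac{t(m+t)}N.$$
Fix a draw that satisfies this bound, and let $S$ be the set of machines holding the drawn blocks.

Let $\alpha^*$ be the projection of $\mathbb 1$ onto the span of the remaining columns, and put $z=\mathbb 1-\alpha^*$. Then $Pz=z$, and $z$ equals $1$ on the drawn blocks. So $t=\langle z,P\xi\rangle$, which gives
$$\frac{|z|^2}N\ge\frac t{m+t}\ge\frac p{4d}.$$
Since $\langle z,\mathbb 1\rangle=|z|^2$, we can take $x=\sqrt N\,z/|z|$. ∎

## 6. Convergence with Adversarial Machines

In this section we run gradient descent with fresh coefficients in each round. The adversary may adapt to the entire history, including the current coefficients. The iterate $\theta_t$ is determined before the coefficients of round $t$ are drawn, so Theorem 4.1 applies conditionally on the past.

**Proposition 6.1.** Let $f$ have an $L$-Lipschitz gradient and a finite infimum $f^*$. Suppose that for all $\theta$,
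$$\frac1N\sum_i|\nabla f_i(\theta)|^2\le\sigma^2+\kappa|\nabla f(\theta)|^2.\tag{11}$$
Use the code and the value $\epsilon$ of Theorem 4.1, and suppose that $\epsilon\kappa\le1/2$. Then the iteration $\theta_{t+1}=\theta_t-\hat g_t/L$ satisfies
$$\frac1K\sum_{t<K}\mathbb E|\nabla f(\theta_t)|^2\le\frac{4L(f(\theta_0)-f^*)}K+2\epsilon\sigma^2.$$
If $f$ is also $\mu$-strongly convex, then
$$\mathbb Ef(\theta_K)-f^*\le\Big(1-\frac\mu{2L}\Big)^K(f(\theta_0)-f^*)+\frac{\epsilon\sigma^2}\mu.$$

*Proof.* Smoothness gives
$$f(\theta_{t+1})\le f(\theta_t)-\frac1{2L}|\nabla f(\theta_t)|^2+\frac1{2L}|\hat g_t-\nabla f(\theta_t)|^2.$$
By Theorem 4.1 and (11),
$$\mathbb Ef(\theta_{t+1})\le\mathbb Ef(\theta_t)-\frac1{4L}\mathbb E|\nabla f(\theta_t)|^2+\frac{\epsilon\sigma^2}{2L}.$$
Summing over $t$ proves the first claim. For the second, use $|\nabla f|^2\ge2\mu(f-f^*)$ and unroll the recursion. ∎

**Remark 6.2.** In [9], $f$ is $\mu$-strongly convex with minimizer $\theta^*$, and each $f_i$ is convex with an $L'$-Lipschitz gradient. In that case,
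$$\frac1N\sum_i|\nabla f_i(\theta)-\nabla f_i(\theta^*)|^2\le2L'(f(\theta)-f^*)\le\frac{L'}\mu|\nabla f(\theta)|^2.$$
So (11) holds with $\kappa=2L'/\mu$ and $\sigma^2=\frac2N\sum_i|\nabla f_i(\theta^*)|^2$. For fixed $\rho<1$, the condition $\epsilon\kappa\le1/2$ therefore needs $d$ to be only logarithmic in $L'/\mu$.

One might hope to obtain the same benefit by shuffling the blocks once, as [9] does for random stragglers. For general smooth objectives this fails, because the iterates come to depend on the shuffle. Below, *optimal decoding* means choosing $w$ to minimize $|Aw-\mathbb 1|$, as in [9].

**Proposition 6.3.** Let $A$ and $s$ be as in Proposition 5.3. There is a set $S$ of at most $s$ stragglers, and there are functions $f_i:\mathbb R\to\mathbb R$, with the following properties.

1. The function $f$ is bounded below, $f'$ is $1$-Lipschitz, and (11) holds with $\sigma=1$ and $\kappa=0$.
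2. For every permutation of the blocks, gradient descent from $0$ with the matrix $A$, optimal decoding and step sizes at most $1$ has $f'(\theta_t)^2\ge p/(4d)$ for all $t$.

*Proof.* Take $S$ and $x$ from Proposition 5.3. Define $H:\mathbb R\to\mathbb R^N$ to equal the $l$th rearrangement of $-x$ on $[2l,2l+1]$, for $l=1,\dots,N!$. Let $H$ be constant on $(-\infty,2]$ and zero on $[2N!+2,\infty)$, and interpolate linearly in the gaps. Put $f_i(\theta)=\int_0^\theta H_i$. Then property 1 holds, and $f'=-\bar x$ on $(-\infty,2N!+1]$.

For any permutation of the blocks, all surviving messages vanish on one of the intervals $[2l,2l+1]$. Optimal decoding gives $|\alpha|\le\sqrt N$, so each step has length at most $1$. The iterates cannot jump over this interval, and they stop if they enter it. ∎

## 7. Precision, Decoding Time and the Number of Blocks

In this section we address three costs of the construction. We use the following bound [8]. For a $D\times n'$ standard Gaussian matrix $M$ and $t\ge0$, each of the inequalities
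$$|M|\le\sqrt D+\sqrt{n'}+t,\qquad \sigma_{\min}(M)\ge\sqrt D-\sqrt{n'}-t\tag{12}$$
fails with probability at most $e^{-t^2/2}$.

The coefficients in (2) are large, but the messages are not. They can therefore be rounded.

**Proposition 7.1.** In the setting of Theorem 4.1, suppose that $\epsilon\le1$. Let each honest machine send $y_j+\xi_j$, where $\xi_j$ is arbitrary subject to $|\xi_j|^2\le\frac{\rho^d}{9d}|y_j|^2$. Let the server also abort if $V=[V_1\cdots V_m]$ has $|V|>3\sqrt{qm}$. Then the gradient error is at most $2\epsilon$.

*Proof.* We must have $(1+\delta)\rho\le1-3d/m$. Otherwise $e^{\delta d}\rho^d>1-3d^2/m\ge1/4$, which contradicts $\epsilon\le1$. Hence $D+2d\le q(m-d)$.

Lemma 4.2 then gives $\mathbb E|R_Ug|^2\le D\binom{m-1}t|g|^2$ for $|U|=t<d$. In (2), the matrix $V_j$ is independent of the sum that it multiplies, and the terms of that sum are uncorrelated. By Jensen's inequality,
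$$\sum_j\mathbb E|y_j|^2\le\frac D{qm}\sum_{t=0}^{d-1}\ \operatorname*{avg}_{|U|=t,\ j\notin U}|g_{U\cup j}|^2\le\frac{dD}{qm}\|G\|^2.$$

By (12), the new abort has probability at most $e^{-m/2}\le\rho^{\rho m}\le\rho^d$. When it does not occur,
$$\Big|\sum_jV_j\xi_j\Big|^2\le\frac{qm\rho^d}d\sum_j|y_j|^2,$$
and the right side has expectation at most $D\rho^d\|G\|^2$. Lemma 3.2 holds with $\Phi_d-\sum_jV_j\xi_j$ in place of $\Phi_d$. Repeating the proof of Theorem 4.1 gives the constant $256e^2+2<2000$. ∎

With a larger $D$, iterative hard thresholding [2] replaces the search over Byzantine sets. Let $M=M_{[m]}$. Let $\mathcal Z$ be the set of vectors supported on the coordinates of $B$, of the machines in $S$, and of at most $b$ other machines. Start from $z_0=0$, and let $z_{l+1}$ be a nearest point of $\mathcal Z$ to
$$z'=z_l+M^\top(u-Mz_l)/D.$$
This point is found by sorting. Let $\hat g_l$ be the first $k$ coordinates of $z_l$.

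**Proposition 7.2.** Suppose that $4d^2\le\rho m\le m$, and encode with $D=\lceil1600\rho m(q+\Lambda)\rceil$. With probability at least $1-\rho^d$, for every attack and every $l$,
$$|\hat g_l-\bar g|\le\big(2^{1-l}|u|+6|\Phi_d|\big)/\sqrt D.$$
Moreover, $\mathbb E|\Phi_d|^2/D\le\big(C\rho(1+\Lambda/q)\big)^d\|G\|^2$ for an absolute constant $C$.

*Proof.* The second claim follows from (6), which holds for any $D$.

There are at most $e^{2\rho m\Lambda}$ sets $J$ of size at most $s+3b$, and each $M_J$ has at most $2n$ columns. Apply (12) with $t^2=8\rho m\Lambda$. With probability at least $1-\rho^d$, the singular values of all these matrices lie in $[0.9\sqrt D,\,1.1\sqrt D]$.

Let $z^*\in\mathcal Z$ be as in (3). Let $J$ be the set of machines in the supports of $z^*$, $z_l$ and $z_{l+1}$. Let $z'_J$ be the restriction of $z'$ to the coordinates of $M_J$. The choice of $z_{l+1}$ gives $|z_{l+1}-z'_J|\le|z^*-z'_J|$. Hence
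$$|z_{l+1}-z^*|\le2\Big|\Big(I-\frac{M_J^\top M_J}D\Big)(z_l-z^*)-\frac{M_J^\top\Phi_d}D\Big|\le\frac12|z_l-z^*|+\frac{2.2\,|\Phi_d|}{\sqrt D}.$$
Unroll this recursion, and use $|z^*|\le(|u|+|\Phi_d|)/(0.9\sqrt D)$. ∎

Finally, when $b=0$, we can use fewer blocks by spending part of the replication on an expander.

**Proposition 7.3.** Let $m$ be even, let $1\le s=pm\le m/4$, and let $c\ge24$ and $t\ge1$ be integers. Consider the code of Section 2 with $m/2$ machines, replication $t$, $\lceil12s/c\rceil$ stragglers and $b=0$. It can be simulated on $m$ machines with $s$ stragglers, with the same message length and no larger error. The simulation has replication factor at most $ct$, and each machine holds at most a $2ct/m$ fraction of the data.

Fix $t$ and $p$, let $d=ct$ grow, and take $m$ large compared with $d$. By Theorem 4.1, this gives scalar codes with at most $m^t$ blocks and error $d^{-t+o(1)}$. So $m^2$ blocks already suffice to beat the $1/d$ rate.

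*Proof.* By [18], there is a $c$-regular bipartite multigraph with $m$ vertices on each side whose biadjacency matrix $E$ has second singular value at most $2\sqrt c$. Regard half of the left vertices as virtual machines, and the right vertices as real machines.

Let $I$ be a set of virtual machines with neighborhood $\Gamma(I)$, and put $x=c|I|/m$. We have
$$c^2|I|^2\le|\Gamma(I)|\cdot|E^\top\mathbb 1_I|^2\le|\Gamma(I)|\big(c^2|I|^2/m+4c|I|\big),$$
so $|\Gamma(I)|/m\ge x/(x+4)$. The inequality $x/(x+4)\ge x/c+p$ holds at $x=12p$ and at $x=c/2$. By concavity it holds between them. Thus
$$|I|\ge12s/c\quad\Longrightarrow\quad|\Gamma(I)|\ge|I|+s.\tag{13}$$

Each real machine $j$ stores the data of its virtual neighbors and sends $\sum_iC_{ij}y_i$. Here the $C_{ij}$ are independent Gaussians on adjacent pairs, and zero elsewhere.

We claim that almost surely, for every $S$, any nonzero vector $\lambda$ orthogonal to the columns of $C$ outside $S$ has a support $I$ with $|\Gamma(I)\setminus S|<|I|$. Indeed, fix $S$ and $I$. Up to scaling, $\lambda$ has $|I|-1$ free parameters. Orthogonality determines one entry of each column in $\Gamma(I)\setminus S$, as a smooth function of $\lambda$ and the other entries. If $|\Gamma(I)\setminus S|\ge|I|$, the matrices that admit such a $\lambda$ therefore form a null set.

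Fix a matrix $C$ with this property. Given $S$, apply the claim to a vector $\lambda$ whose support $I$ is the union of all the possible supports. By (13), $|I|<12s/c$. If there is no such nonzero vector, put $I=\emptyset$. For $i\notin I$, the $i$th standard basis vector lies in the span of the surviving columns, so the server recovers $y_i$ exactly. It then decodes with $I$ as the set of stragglers. ∎

## 8. Conclusion

Exact gradient codes need $d\ge s+2b+r$. We have shown that far below this threshold, with fresh coefficients, the optimal error of a linear code is essentially $((s+2b+r)/m)^d$. In particular, an adversary who sees everything forces the same error exponent as random stragglers do. We end with three open questions.

1. How many blocks are needed? Can a scalar code reach error $p^{d-o(d)}$ with $m^{O(1)}e^{O(d)}$ blocks?
2. Can the optimal exponent be reached with polynomial-time decoding when $b>0$?
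3. Can a deterministic code with nonlinear encoders and bounded precision achieve error exponentially small in $d$?
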